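# Short proofs of exact conic relaxation for conic minimax convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuong and Vicente-Pérez proved that a feasible conic minimax convex polynomial program with a compact convex index set has an exact conic relaxation if its image set is closed. They also proved that the relaxation is exact and attained, for every admissible objective of finite optimal value, if and only if a cone associated with the constraints is closed. We give short, self-contained proofs of both theorems under the original hypotheses. The arguments separate the origin from a convex set built from affine functions, and read the separating functional as evaluation at a point. Neither a minimax theorem nor the calculus of conjugate functions is used. The attainment theorem under the Slater condition follows in a few lines.

**Keywords** Conic programming · Polynomial optimization · Minimax programs · Separation · Duality

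## 1 Introduction

Fix a nonempty compact convex set $\mathcal U\subset\mathbb R^s$, a closed convex cone $K\subset\mathbb R^m$ and a $K$-convex polynomial mapping $G:\mathbb R^n\to\mathbb R^m$. We call
$$f(x,u):=f_0(x)+\sum_{i=1}^s u_if_i(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^s,$$
an *admissible objective* if $f_0,\dots,f_s$ are polynomials and $f(\cdot,u)$ is convex for every $u\in\mathcal U$. With $F(x):=\max_{u\in\mathcal U}f(x,u)$, the problem under study is
$$\inf_{x\in\mathbb R^n}\{F(x): G(x)\in-K\}. \tag{P$_f$}$$
Its feasible set $\mathcal F$ is assumed to be nonempty throughout. The model contains the finite minimax programs of [8] and the cone-constrained programs of [6].

Chuong and Vicente-Pérez [2] introduced $(\mathrm P_f)$ and related it to a conic relaxation. Their two main exactness theorems are the following.

- If the image set $\Omega$ in (2) below is closed, then the relaxation is exact [2, Theorem 3.1]. Their proof obtains a Lagrange multiplier by separation and then a worst-case index from Sion's minimax theorem [10].
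- The cone $\mathcal H$ in (3) below is closed if and only if the relaxation is exact and attained for every admissible objective of finite optimal value [2, Theorem 3.4]. Their proof uses the formulas for the conjugates of a sum and of a supremum, and a description of the conjugate of the indicator of $\mathcal F$ from [5, Lemma 3.1]. It also needs a union of epigraphs to be shown convex and closed.

The second theorem can also be reached by combining Sion's theorem with the characterizations of Lagrangian duality in [1, 5], which themselves rest on conjugate calculus.

Our aim is to prove both theorems without these tools. We use the fact that a linear functional on affine functions which is positive on the constant $1$ is a multiple of a point evaluation. For the first theorem we separate using affine functions of $u$. The resulting point is the worst-case index, so one hyperplane delivers both the index and the multiplier. For the second theorem we separate using affine functions of $x$. There the resulting point would be feasible and have a value below the infimum, which is impossible.

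The theorems are those of [2], and the devices have well-known ancestors. Obtaining multipliers by separating an image set goes back at least to Fan, Glicksberg and Hoffman [4]. The closest precedent for our first argument is due to Jeyakumar and Vicente-Pérez [8], who treat a finite maximum by giving each objective its own coordinate. We replace those coordinates by an affine function on $\mathcal U$. Separating a point from a characteristic cone is standard for Farkas-type lemmas. See, for example, [3, Lemma 5], after which the objective is brought in by the conjugate sum rule [3, Lemma 8]. Our second argument treats the objective and the constraints together, and borrows the classical tilting of a vertical hyperplane from the proof of [9, Theorem 12.1].

Section 2 sets the notation and proves two conic certificates. Section 3 deduces the exactness theorems. Section 4 gives an extension and two examples, and Sect. 5 concludes.

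## 2 Preliminaries and conic certificates

The dual cone of $K$ is $K^\oplus:=\{\lambda:\langle\lambda,y\rangle\ge0\ \forall y\in K\}$. The $K$-convexity of $G$ means that
$$(1-t)G(x)+tG(x')-G((1-t)x+tx')\in K\qquad\forall x,x'\in\mathbb R^n,\ t\in[0,1].$$
Hence $\langle\lambda,G\rangle$ is convex for $\lambda\in K^\oplus$. We fix a point $x_0\in\mathcal F$ and write
$$L(x,u,\lambda):=f(x,u)+\langle\lambda,G(x)\rangle .$$
Let $\mathcal A_N$ be the $(N+1)$-dimensional space of affine functions on $\mathbb R^N$. Real numbers are identified with constant functions, and inequalities between functions are pointwise.

We need two elementary facts.

**(S)** If $C$ is a nonempty convex subset of a finite-dimensional real vector space and $p\notin\operatorname{cl}C$, then some linear functional $\ell$ satisfies $\inf_C\ell>\ell(p)$ [9, Theorem 11.4]. In particular, if $p\notin\mathcal U$, then some $b\in\mathcal A_s$ is nonnegative on $\mathcal U$ and negative at $p$. If $y\notin K$, then $\langle\lambda,y\rangle<0$ for some $\lambda\in K^\oplus$.

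**(E)** If $\ell$ is a linear functional on $\mathcal A_N$ with $\ell(1)>0$, then there is $p\in\mathbb R^N$ such that
$$\ell(a)=\ell(1)\,a(p)\qquad\forall a\in\mathcal A_N. \tag{1}$$
Indeed, take $p_i:=\ell(\pi_i)/\ell(1)$, where $\pi_i$ is the $i$-th coordinate function. Then (1) holds on the basis $1,\pi_1,\dots,\pi_N$.

The regularity conditions of [2] concern the sets
$$\Omega:=\{(y,z)\in\mathbb R\times\mathbb R^m:\ \exists x\in\mathbb R^n,\ F(x)\le y,\ z\in G(x)+K\}, \tag{2}$$
$$\mathcal H:=\{h\in\mathcal A_n:\ h\le\langle\lambda,G\rangle\text{ for some }\lambda\in K^\oplus\}. \tag{3}$$
In [2], $\mathcal H$ is written as $\bigcup_{\lambda\in K^\oplus}\operatorname{epi}\langle\lambda,G\rangle^*$. This is the same set under the linear isomorphism $(v,r)\mapsto\langle v,\cdot\rangle-r$, because $(v,r)\in\operatorname{epi}\varphi^*$ means by definition that $\langle v,\cdot\rangle-r\le\varphi$. Note that every $h\in\mathcal H$ is nonpositive on $\mathcal F$.

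**Proposition 2.1** (Positivity certificate) *Suppose that $\Omega$ is closed and $F>0$ on $\mathcal F$. Then there are $\bar u\in\mathcal U$, $\bar\lambda\in K^\oplus$ and $\delta>0$ with $L(\cdot,\bar u,\bar\lambda)\ge\delta$.*

*Proof* Let
$$D:=\{(a,z)\in\mathcal A_s\times\mathbb R^m:\ \exists x\in\mathbb R^n,\ f(x,\cdot)\le a\text{ on }\mathcal U,\ z\in G(x)+K\}.$$
This set is convex, because $f(\cdot,u)$ is convex for $u\in\mathcal U$ and $G$ is $K$-convex. The continuous map $(a,z)\mapsto(\max_{\mathcal U}a,z)$ sends $D$ into the closed set $\Omega$, and $0\notin\Omega$ by hypothesis. Hence $0\notin\operatorname{cl}D$, and (S) gives a linear functional $\ell$, a vector $\bar\lambda$ and $\delta>0$ with $\ell(a)+\langle\bar\lambda,z\rangle\ge\delta$ on $D$.

Since $(F(x_0),0)\in D$ and $F(x_0)>0$, we have $\ell(1)>0$. Rescale so that $\ell(1)=1$. By (E), there is $\bar u\in\mathbb R^s$ with
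$$a(\bar u)+\langle\bar\lambda,z\rangle\ge\delta\qquad\forall(a,z)\in D. \tag{4}$$
If $b\in\mathcal A_s$ is nonnegative on $\mathcal U$ and $y\in K$, then $(F(x_0)+tb,\,ty)\in D$ for all $t\ge0$. So (4) forces $b(\bar u)+\langle\bar\lambda,y\rangle\ge0$. Taking $b=0$ gives $\bar\lambda\in K^\oplus$, and taking $y=0$ gives $\bar u\in\mathcal U$ by (S). Finally, (4) at the point $(f(x,\cdot),G(x))\in D$ reads $L(x,\bar u,\bar\lambda)\ge\delta$. □

**Proposition 2.2** (Nonnegativity certificate) *Suppose that $\mathcal H$ is closed and $F\ge0$ on $\mathcal F$. Then there are $\bar u\in\mathcal U$ and $\bar\lambda\in K^\oplus$ with $L(\cdot,\bar u,\bar\lambda)\ge0$.*

*Proof* Let
$$C:=\{e+h:\ e\in\mathcal A_n,\ e\le f(\cdot,u)\text{ for some }u\in\mathcal U,\ h\in\mathcal H\}.$$
This set is convex, because $\mathcal U$ and $K^\oplus$ are convex and the upper bounds on $e$ and $h$ are affine in $u$ and $\lambda$. Moreover,
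$$\text{for every }x\in\mathbb R^n\text{ there is }a\in C\text{ with }a(x)\ge0. \tag{5}$$
To see this, pick $u\in\mathcal U$ with $f(x,u)=F(x)$ and $\lambda\in K^\oplus$ with $L(x,u,\lambda)\ge0$. If $x\in\mathcal F$, then $\lambda=0$ will do. Otherwise, (S) gives $\lambda\in K^\oplus$ with $\langle\lambda,G(x)\rangle>0$, and we take a large multiple of it. Now let $a$ be the sum of the tangent affine functions at $x$ of the convex polynomials $f(\cdot,u)$ and $\langle\lambda,G\rangle$.

We claim that $0\in\operatorname{cl}C$. If not, (S) gives a linear functional $\ell$ with $\sup_C\ell<0$. As $C$ is stable under subtracting positive constants, $\ell(1)\ge0$. As $a(x_0)\le F(x_0)$ for all $a\in C$, the functional $\ell'(a):=\ell(a)+\tau a(x_0)$ is still negative on $C$ for small $\tau>0$, and $\ell'(1)>0$. By (E), there is a point at which every $a\in C$ is negative. This contradicts (5).

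Thus $e_k+h_k\to0$ for some affine $e_k\le f(\cdot,u^k)$, with $u^k\in\mathcal U$ and $h_k\in\mathcal H$. The sequence $(e_k)$ is bounded in $\mathcal A_n$, since
$$e_k(x_0)\ge(e_k+h_k)(x_0)\to0,\qquad e_k(x_0)+\|\nabla e_k\|=\max_{\|x-x_0\|\le1}e_k(x)\le\max_{\|x-x_0\|\le1,\ u\in\mathcal U}f(x,u).$$
Along a subsequence, $e_k\to e$ and $u^k\to\bar u\in\mathcal U$, so $e\le f(\cdot,\bar u)$. Also $h_k\to-e$, and $\mathcal H$ is closed, so $-e\le\langle\bar\lambda,G\rangle$ for some $\bar\lambda\in K^\oplus$. Adding these two inequalities completes the proof. □

## 3 Exact conic relaxations

Let $d$ be the least even integer bounding the degrees of $f_0,\dots,f_s$ and $G$. Let $\mathcal P_d$ be the cone of nonnegative polynomials of degree at most $d$. The relaxation considered in [2] is
$$\sup_{(u,\lambda,\mu)}\{\mu:\ L(\cdot,u,\lambda)-\mu\in\mathcal P_d,\ u\in\mathcal U,\ \lambda\in K^\oplus,\ \mu\in\mathbb R\}. \tag{R$_f$}$$
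The degree bound holds automatically, so the polynomial constraint says just that $L(\cdot,u,\lambda)\ge\mu$. Since $L(x,u,\lambda)\le F(x)$ for $x\in\mathcal F$, $u\in\mathcal U$ and $\lambda\in K^\oplus$, we always have
$$\sup(\mathrm R_f)\le\inf(\mathrm P_f)\le F(x_0)<+\infty. \tag{6}$$

The following three results are Theorems 3.1, 3.4 and 3.3 of [2], in that order.

**Theorem 3.1** (Exact conic relaxation) *If $\Omega$ is closed, then $\inf(\mathrm P_f)=\sup(\mathrm R_f)$.*

*Proof* If $\inf(\mathrm P_f)=-\infty$, then (6) suffices. Otherwise, let $r<\inf(\mathrm P_f)$ be real. Replacing $f$ by $f-r$ only translates $\Omega$, so Proposition 2.1 applies to $f-r$. It gives a feasible point $(\bar u,\bar\lambda,r)$ of $(\mathrm R_f)$. Let $r$ increase to $\inf(\mathrm P_f)$ and use (6). □

**Theorem 3.2** (Stable exact conic relaxation) *The following are equivalent:*

(i) *$\mathcal H$ is closed.*

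(ii) *$\inf(\mathrm P_f)=\max(\mathrm R_f)$ for every admissible objective $f$ with $\inf(\mathrm P_f)>-\infty$.*

*Proof* [(i) ⇒ (ii)] Put $\alpha:=\inf(\mathrm P_f)\in\mathbb R$. Proposition 2.2, applied to $f-\alpha$, gives a feasible point $(\bar u,\bar\lambda,\alpha)$ of $(\mathrm R_f)$. It is optimal by (6).

[(ii) ⇒ (i)] Let $h\in\operatorname{cl}\mathcal H$. Then $h\le0$ on $\mathcal F$, so the admissible objective $f(x,u):=-h(x)$ has $\inf(\mathrm P_f)\ge0$. By (ii), $-h+\langle\lambda,G\rangle\ge0$ for some $\lambda\in K^\oplus$. That is, $h\in\mathcal H$. □

**Corollary 3.3** (Attainment under the Slater condition) *If $G(\hat x)\in-\operatorname{int}K$ for some $\hat x\in\mathbb R^n$ and $\inf(\mathrm P_f)>-\infty$, then $\inf(\mathrm P_f)=\max(\mathrm R_f)$.*

*Proof* By Theorem 3.2, it is enough to show that $\mathcal H$ is closed. This is known [7, Proposition 6.1], and we include the argument. The cone $K$ contains a closed ball of radius $\eta>0$ about $-G(\hat x)$, so $\eta\|\lambda\|\le-\langle\lambda,G(\hat x)\rangle$ for all $\lambda\in K^\oplus$. Suppose that $h_k\to h$ in $\mathcal A_n$ and $h_k\le\langle\lambda^k,G\rangle$ with $\lambda^k\in K^\oplus$. Then $\eta\|\lambda^k\|\le-h_k(\hat x)$, so $(\lambda^k)$ has a cluster point $\lambda\in K^\oplus$. Passing to the limit gives $h\le\langle\lambda,G\rangle$. □

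## 4 Extensions and examples

**Remark 4.1** The proofs remain valid when $f_0,\dots,f_s$ and $G$ are merely continuous on $\mathbb R^n$, under the same convexity assumptions. The constraint of $(\mathrm R_f)$ is then read as $L(\cdot,u,\lambda)\ge\mu$. The only change is in the proof of (5), where tangents are replaced by supporting affine functions. These exist at every point for a finite convex function on $\mathbb R^n$.

Neither closedness hypothesis implies the other, as the following examples show. In both, $\mathcal U=\{0\}$.

**Example 4.1** Take $n=m=1$, $K=\mathbb R_+$, $f_0(x)=x$ and $G(x)=x^2$. Then $\Omega=\{(y,z):z\ge0,\ y\ge-\sqrt z\}$ is closed, and both optimal values are $0$. No polynomial $x+\lambda x^2$ is nonnegative, so the supremum in $(\mathrm R_f)$ is not attained. By Theorem 3.2, $\mathcal H$ is not closed.

**Example 4.2** Take $n=2$, $K=\{z\in\mathbb R^3:z_1,z_2\ge0,\ z_1z_2\ge z_3^2\}$, $f_0(x)=x_1$ and $G(x)=-(x_1,x_2,1)$. The Slater condition holds at $(2,2)$, so $\mathcal H$ is closed. However, $(y,0)\in\Omega$ exactly when $y>0$, so $\Omega$ is not closed.

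## 5 Concluding remarks

The exactness theorems of [2] for feasible conic minimax convex polynomial programs follow from finite-dimensional separation, tangent planes and the Bolzano–Weierstrass theorem. The two closedness conditions correspond to the two variables of the objective. Closedness of $\Omega$ is used with affine majorants in the index $u$, and closedness of $\mathcal H$ is used with affine minorants in the decision variable $x$. We have not revisited the Karush–Kuhn–Tucker criterion of [2, Theorem 4.1], whose original proof is a direct verification independent of these theorems, or the applications in [2, Sect. 4.2].
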